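# Best Policy Identification via Quota Replanning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that have no simulator must learn from a single trajectory. Certifying the optimal policy of a Markov decision process requires evidence about every state and action, and the agent must travel through the unknown system to collect it. An information-theoretic bound shows that error probability $\delta$ costs about $T^*\log(1/\delta)$ steps, where $T^*$ depends on the instance. We determine how closely this bound can be approached. One algorithm exceeds it by $O(\log\log(1/\delta))$ steps on almost every communicating instance, and by $O(\sqrt{\log(1/\delta)})$ steps uniformly over compact families with a common support. Neither order can be improved in general.

## 1 Introduction

When a controller for a robot or a production line is tuned in place, its operator needs to know when experimentation may end. *Best policy identification* formalizes this task. An agent interacts with an unknown Markov decision process (MDP), stops as early as it can, and names the optimal policy with error probability at most $\delta$. In a multi-armed bandit, the agent can do this by estimating the best sampling proportions and tracking them. Two obstacles arise in an MDP. First, the agent can only experiment in its current state, and reaching another state takes a random time with an unknown distribution.

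Second, the best proportions solve an irregular optimization problem. The set of models to be excluded is not convex, and the solution can jump when the estimated transitions change slightly. Moreover, the agent must wait for the weakest of several pieces of evidence, so fluctuations in its visit counts delay it even when they have mean zero.

Al Marjani, Garivier and Proutiere (2021) showed that about $T^*L$ steps are necessary, where $L=\log(1/\delta)$ and $T^*$ is the value of an allocation problem with flow constraints. Their algorithm has an asymptotic guarantee in terms of a relaxation of $T^*$. This leaves open how close to $T^*L$ an agent can come.

We answer this question for communicating MDPs with Bernoulli rewards. Our algorithm takes $T^*L+O(\sqrt L)$ expected steps. On almost every instance with $S$ states, it takes at most $T^*(L+(S+1)\log L)+O(1)$. Conversely, an excess of $\frac12T^*\log L$ is unavoidable on almost every fully supported instance. On a family of two-state instances, navigation forces a worst-case excess of order $\sqrt L$. These results concern the number of steps, and we do not claim computational efficiency.

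## 2 Background

### 2.1 System Model

There are $S$ states, $A\ge2$ actions, and a known discount factor $\gamma\in(0,1)$. Playing a state-action pair $i=(s,a)$ produces a next state with distribution $P_i$ and an independent Bernoulli reward with mean $r_i$. We collect these probabilities in a vector $p_i=(P_i,r_i,1-r_i)$ and call $p=(p_i)_i$ a *model*. Models form a polytope $\mathcal M$ of dimension $d=S^2A$. The divergence between two models at pair $i$ is
$$\mathrm{KL}_i(p,q)=\sum_y p_i(y)\log\frac{p_i(y)}{q_i(y)}.$$
We write $\mathrm{kl}$ for the Bernoulli divergence, $|\cdot|$ for the $L_1$-norm, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinatewise.

A policy $\pi$ maps states to actions and has discounted value $V_p^\pi$. It is optimal at every state exactly when no pair $j=(s,a)$ has a positive *advantage*
$$g_j(p)=r_j+\gamma P_jV_p^\pi-V_p^\pi(s).\tag{1}$$
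A model is *admissible* if it satisfies three conditions.

**(A1)** Every state can be reached from every other state.

**(A2)** All mean rewards lie in $(0,1)$.

**(A3)** There is a unique optimal policy $\pi_p$.

A *face* is the set of models with a given pattern of zero entries. The interior of $\mathcal M$ is one face, and MDPs with sparse transitions lie in others. The agent is not told the face.

The agent follows one trajectory, stops at a time $\tau$, and outputs a policy $\hat\pi$. It is *$\delta$-correct* if, in every admissible model $p$, it stops almost surely and $\mathbf P_p\{\hat\pi\ne\pi_p\}\le\delta$. We assume throughout that $L=\log(1/\delta)\ge1$.

### 2.2 Flow Formulation

Let $\mathrm{Alt}(\pi)$ be the closure of the set of models in which $\pi$ is not optimal. For admissible $p$, the *evidence* supplied by a vector of counts $x\ge0$ is
$$\Phi(x,p)=\inf_{q\in\mathrm{Alt}(\pi_p)}\sum_i x_i\,\mathrm{KL}_i(p,q),\tag{2}$$
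with $0\cdot\infty=0$. As a function of $x$ it is nondecreasing, concave and positively homogeneous, and hence superadditive.

The imbalance of $x$ at state $s$ is $(B_px)(s)=\sum_a x_{s,a}-\sum_i x_iP_i(s)$. Note that $|B_px-B_{p'}x|\le|x|\,|p-p'|$. We call $x\ge0$ a *flow* of $p$ if $B_px=0$.

Suppose that counts $N$ have already been collected and that evidence $\beta>0$ is required. The cheapest complete experiment has length
$$W_\beta(N,p)=\min\{|z|:\ z\text{ is a flow of }p,\ z\ge N,\ \Phi(z,p)\ge\beta\}.\tag{3}$$
The feasible set is convex, and Lemma 1 below shows that it is closed and nonempty. The *plan* $z_\beta(N,p)$ is the minimizer of least Euclidean norm. The characteristic time and the optimal allocation are
$$T^*(p)=W_1(0,p),\qquad u(p)=z_1(0,p).$$
By homogeneity, past samples are not wasted as long as they stay below the optimal allocation:
$$N\le\beta u(p)\quad\Longrightarrow\quad z_\beta(N,p)=\beta u(p).\tag{4}$$
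An admissible model is *regular* if $u$ is twice continuously differentiable near it within its face.

### 2.3 Related Work

The sequential design of experiments begins with Chernoff (1959). Garivier and Kaufmann (2016) attained the leading constant for best arm identification, and Degenne and Serré (2026) give a general first-order theory for bandits. The finite-confidence bounds of Degenne et al. (2019) and Poiani et al. (2025) have remainders that grow as powers of $L$. For finitely many simple hypotheses, Keener (1984) and Lalley and Lorden (1986) obtained much smaller remainders under nondegeneracy conditions by steering the log-likelihood ratios. Pollak (1978) found a $\frac12\log L$ term for one-parameter open-ended tests. In all of these settings, any experiment is available at any time.

For MDPs, Al Marjani and Proutiere (2021) treat a generative model, and Al Marjani, Garivier and Proutiere (2021) treat a single trajectory. Both work with relaxations of the characteristic time. Wagenmaker et al. (2022) give instance-dependent episodic bounds without the exact constant. Nitinawarat and Veeravalli (2015) prove first-order optimality for finitely many simple hypotheses about a controlled chain. We know of no earlier result that determines the order of the remainder for best policy identification.

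Several of our tools have precedents. Tarbouriech et al. (2021) and Al Marjani et al. (2023) collect prescribed counts up to multiplicative factors, whereas we need a small additive overhead. Our conservation argument is akin to those for rotor walks (Holroyd and Propp, 2010). Re-solving a deterministic relaxation is familiar in revenue management (Jasin and Kumar, 2012). Glaubius et al. (2010) bound the effect of model error through a Lipschitz property on an unbounded space of counts, as we do with Lemma 1. Our stopping test combines the duality of Honda and Takemura (2010) with a mixture martingale, as in Agrawal et al. (2021). Theorem 3 is a volume bound in the style of Rissanen (1984).

## 3 Identification Results

Section 3.1 describes the algorithm, Section 3.2 bounds its duration, and Section 3.3 gives lower bounds of the same orders.

After $t$ steps, let $N$ be the vector of counts and $\hat p$ the empirical model. The errors $M_i=N_i(\hat p_i-p_i)$ form a martingale $M$ with bounded increments. A trajectory leaves each state as often as it enters it, except at its endpoints. Therefore
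$$|B_{\hat p}N|\le2.\tag{5}$$
The counts may violate the true flow constraints by about $\sqrt t$, but they satisfy the estimated constraints almost exactly. This is why a plan computed from $\hat p$ can be completed accurately.

A *neighborhood* $\mathcal B$ is a closed ball within a face whose members are admissible and share one optimal policy $\pi$. Every admissible model is the center of one. Positive constants $c$ and $C$ may change between occurrences, and depend only on $\mathcal B$, $S$, $A$ and $\gamma$. The four lemmas of this section are proved in the appendix.

### 3.1 Quota Replanning

The first lemma shows that every violation of the constraints in Equation 3 can be repaired at a proportional cost.

**Lemma 1.** *For $p,p'\in\mathcal B$, vectors $x,x',N\ge0$, and $\beta>0$:*

*(a) $c\min_i x_i\le\Phi(x,p)\le C\min_i x_i$.*

*(b) $|\Phi(x,p)-\Phi(x',p')|\le C(|x-x'|+|x|\,|p-p'|)$.*

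*(c) $W_\beta(N,p)\le|x|+C\big(|B_px|+|(N-x)_+|+(\beta-\Phi(x,p))_+\big)$.*

*Consequently, $c\mathbf 1\le u(p)\le C\mathbf 1$, and $T^*$ is Lipschitz on $\mathcal B$.*

All samples are collected by a routine $\mathrm{Fill}(x)$, which gives each pair $i$ a quota of $\lceil x_i\rceil$ new plays. If the current state has an action with unmet quota, the routine plays the first such action. Otherwise it plays a uniformly random action. It returns when all quotas are met.

Write $\Delta N$ and $\Delta M$ for the changes over a call, and $w=\Delta N-x\ge0$ for its *surplus*.

**Lemma 2.** *For $p\in\mathcal B$, $x\ge0$ and $m\ge1$, conditionally on any past, a call to $\mathrm{Fill}(x)$ satisfies*
$$(\mathbf E|w|^m)^{1/m}\le C_m\big(|B_px|+\sqrt{|x|+1}\big),\qquad(\mathbf E|\Delta M|^m)^{1/m}\le C_m\sqrt{|x|+1}.$$

The algorithm makes *attempts* with $\ell=L+1,L+2,\dots$ until one succeeds. Each attempt starts from the current state with fresh data and with $t=0$. Put $J=\lfloor\log_2\ell\rfloor$, $J_0=\lceil J/2\rceil$, and
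$$\theta(t)=\ell+S\log A+(S+1)\log(4(t+1)).\tag{6}$$
An attempt has three stages, in which $N$ and $\hat p$ always have their current values.

1. **Accumulate.** Call $\mathrm{Fill}(2^{J_0}\mathbf 1)$. Then call $\mathrm{Fill}(2^ku(\hat p))$ for $k=J_0,\dots,J-2$.
2. **Replan.** Fix $\beta=\theta(2\ell T^*(\hat p))$. For $k=J,J-1,\dots,1$, call $\mathrm{Fill}\big((z_\beta(N,\hat p)-N)/2\big)$.
3. **Finish.** For $k=0,\dots,J$, call $\mathrm{Fill}(2^k\mathbf 1)$. After each call, stop and output $\pi_{\hat p}$ if $\Phi(N,\hat p)\ge\theta(t)$.

The attempt fails if these instructions run out, if it reaches $\lceil\ell^2\rceil$ steps, or if $\hat p$ is inadmissible at the end of a call.

**Lemma 3.** *In any model, an attempt outputs a suboptimal policy with probability at most $e^{-\ell}$.*

### 3.2 Upper Bounds

We first bound the duration without any smoothness assumption. We then show that replanning removes the square-root term at regular models, and that almost all models are regular.

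**Theorem 1.** *The algorithm is $\delta$-correct. For every compact set of admissible models within a face, there is a constant $C$ such that*
$$\mathbf E_p\tau\le T^*(p)L+C\sqrt L$$
*for all $p$ in the set and all $L\ge1$.*

*Proof.* By Lemma 3, the error probability is at most $\sum_{n\ge1}e^{-L-n}\le\delta$. By compactness, we may assume that $p$ is within half a radius of the center of a neighborhood $\mathcal B$. Write $T^*=T^*(p)$.

Consider one attempt with $\ell$ larger than a suitable constant. We analyze it with the time limit and the stopping test switched off. The actual attempt is an initial segment of this run.

*Noise.* Call a random variable *tame* if each of its moments has a bound independent of $\ell$, $p$, the starting state, and any index $k$. The symbols $\Gamma$ and $\Gamma_k$ denote tame variables that are at least one and may change between occurrences. An unsubscripted $\Gamma$ never depends on $k$. Products of tame variables are tame, as are sums with summable deterministic weights. In particular,
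$$\Gamma_k\le2^{k/8}\Gamma\ \text{ for all }k\ge0,\qquad\sum_{k\le J}2^{k/2}\Gamma_k\le\Gamma\sqrt\ell.$$

Lemma 2 supplies a tame $\xi$ for each call, with
$$|w|\le\xi\big(|B_px|+\sqrt{|x|+1}\big),\qquad|\Delta M|\le\xi\sqrt{|x|+1}.$$
Set $\xi=1$ for calls that are not made.

Draw an infinite sequence of outcomes for each pair in advance. Let $\hat p_{i,n}$ be the average of the first $n$, and let $e(n)=\sum_i\sup_{n'\ge n}|\hat p_{i,n'}-p_i|$. Doob's inequality for reversed martingales shows that $\sqrt n\,e(n)$ is tame.

Every tame variable below is built from these. Only finitely many unsubscripted ones occur. Let $\mathcal G$ be the event that all of them are at most $\ell^{1/8}$. Markov's inequality gives $\mathbf P(\mathcal G^c)\le C\ell^{-4}$, and we now work on $\mathcal G$.

After the first call, $|\hat p-p|\le\Gamma\ell^{-1/4}$ at all times. Since $\hat p$ vanishes wherever $p$ does, it remains in $\mathcal B$.

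*Stage 1.* Before the call with $x=2^ku(\hat p)$, all counts are at least $c2^k$, so $|\hat p-p|\le\Gamma_k2^{-k/2}$. Since $B_{\hat p}x=0$, Lemmas 1 and 2 bound each of
$$|B_px|,\qquad|w|,\qquad|x|-2^kT^*,\qquad2^k-\Phi(x,p)$$
by $\Gamma_k2^{k/2}$. The initial call takes at most $\Gamma\sqrt\ell$ steps. Put $\sigma=\sum_{k=J_0}^{J-2}2^k\le\ell/2$. By superadditivity, the stage ends with
$$|N|\le\sigma T^*+\Gamma\sqrt\ell,\qquad\Phi(N,p)\ge\sigma-\Gamma\sqrt\ell.\tag{7}$$

From then on, $N\ge c\ell\mathbf 1$ and $|\hat p-p|\le\Gamma/\sqrt\ell$. Also,
$$\ell\le\beta\le\ell+(S+1)\log\ell+C.\tag{8}$$
Over any later call, $\Delta\hat p_i=(\Delta M_i-\Delta N_i(\hat p_i-p_i))/(N_i+\Delta N_i)$. Hence
$$\ell\,|\Delta\hat p|\le C|\Delta M|+\Gamma|\Delta N|/\sqrt\ell.\tag{9}$$

*Stage 2.* Let $N^k$, $\hat p^k$ and $z^k$ be the counts, estimate and plan before call $k$. The index $0$ refers to the end of the stage. Define the planned length $W_k=|z^k|$, the remaining length $R_k=|z^k-N^k|$, and the disturbance $E_k=|w|+\ell|\Delta\hat p|$ of call $k$.

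Apply Lemma 1(c) in the model $\hat p^J$ with $x=N^J+(\beta-\sigma)u(p)$. Equations 5 and 7 and Lemma 1(b) give
$$W_J\le\beta T^*+\Gamma\sqrt\ell.$$

Suppose inductively that $W_j\le2T^*\ell$ for all $j\ge k$. By Equation 5,
$$|B_p(z^k-N^k)|\le2+\Gamma R_k/\sqrt\ell\le\Gamma\sqrt{R_k+1}.$$
Lemma 2 and Equation 9 then give $E_k\le\Gamma_k\sqrt{R_k+1}$.

The old plan is nearly feasible for the new problem, because $N^{k-1}\le z^k+w$ and $|z^k|\,|\Delta\hat p|\le CE_k$. The call also takes at least $R_k/2$ steps. Lemma 1(b) and (c), with $x=z^k$, therefore yield
$$W_{k-1}\le W_k+CE_k,\qquad R_{k-1}\le R_k/2+CE_k.$$
For $v_k=2^{-k}R_k$, the second inequality implies
$$\sqrt{v_{k-1}+1}\le\sqrt{v_k+1}+\Gamma_k2^{-k/2}.$$
We have $v_J\le C$, and $\sum_k\Gamma_k2^{-k/2}$ is tame. Summing the two recurrences gives
$$R_k\le\Gamma2^k,\qquad E_k\le\Gamma_k2^{k/2},\qquad W_k\le\beta T^*+\Gamma\sqrt\ell\tag{10}$$
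at every index reached. On $\mathcal G$ the last bound is below $2T^*\ell$, so the induction continues to the end of the stage.

*Stage 3.* Since $R_0\le\Gamma$, Lemma 1(b) shows that this stage begins with $\Phi(N,\hat p)\ge\beta-\Gamma$. Call $k$ takes at most $\Gamma_k2^k$ steps, so $|N|\le\Gamma\ell$ throughout.

With the estimate held fixed, call $k$ adds at least $c2^k$ to the evidence, by Lemma 1(a) and superadditivity. Updating the estimate removes at most $C|N|\,|\Delta\hat p|\le\Gamma_k2^{k/2}$, by Equation 9 and $2^k\le\ell$. After call $k$, the stage has thus used at most $\Gamma2^{9k/8}$ steps, and
$$\Phi(N,\hat p)\ge\beta+c2^k-\Gamma2^{5k/8}.$$

For the least $k\ge0$ with $c2^k\ge\Gamma2^{5k/8}$, the variable $2^k$ is tame. Hence $k\le J$ on $\mathcal G$, and the evidence reaches $\beta$ within $\Gamma$ steps of this stage. At that time,
$$t\le\beta T^*+\Gamma\sqrt\ell\le2\ell T^*(\hat p^J),$$
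so $\theta(t)\le\beta$ and the stopping test is passed.

*Total duration.* An attempt therefore has expected length at most $T^*\ell+C\sqrt\ell$ and fails with probability at most $C\ell^{-4}$. Both bounds extend to small $\ell$ by enlarging $C$. The attempts after the first contribute at most
$$\sum_{n\ge1}C(L+n)^{-4}\lceil(L+n+1)^2\rceil\le C$$
to $\mathbf E_p\tau$. In particular, $\tau$ is almost surely finite. $\square$

At a regular model, the final counts match the optimal allocation of the final estimate up to a tame error. The steps spent on early estimation and on navigation then count toward that allocation.

**Theorem 2.** *For every compact set of regular models within a face, there is a constant $C$ such that the same algorithm satisfies*
$$\mathbf E_p\tau\le T^*(p)\big(L+(S+1)\log L\big)+C$$
*for all $p$ in the set and all $L\ge1$.*

*Proof.* Choose $\mathcal B$ so that $u$ is $C^2$ on it. We continue the preceding proof, adding finitely many tame variables to the definition of $\mathcal G$. We first show that, on $\mathcal G$, the attempt ends with
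$$|N-\beta u(\hat p)|\le\Gamma.\tag{11}$$

Since $u$ is Lipschitz, Stage 1 ends with $|N-\sigma u(p)|\le\Gamma\sqrt\ell$. Define the deficit $D^k=\beta u(\hat p^k)-N^k$. As $\beta-\sigma\ge\ell/2$, we have $2^{-J}D^J\ge c_1\mathbf 1$ for a constant $c_1>0$.

Whenever $D^k\ge0$, Equation 4 shows that call $k$ is $\mathrm{Fill}(D^k/2)$. In that case,
$$D^{k-1}=D^k/2+\beta\big(u(\hat p^{k-1})-u(\hat p^k)\big)-w,$$
so $|D^{k-1}-D^k/2|\le CE_k$. If $D^j\ge0$ for all $j>k$, Equation 10 gives
$$|2^{-k}D^k-2^{-J}D^J|\le\sum_{j>k}C2^{-j}E_j\le\Gamma2^{-3k/8}.$$

Let $k^*\ge0$ be the least integer at which the last expression is at most $c_1$. Then $2^{k^*}$ is tame, so $k^*\le J$ on $\mathcal G$. Downward induction shows that $D^k\ge0$ for all $k\ge k^*$. In particular, $|D^{k^*}|=R_{k^*}\le\Gamma$.

By Equation 10 and the analysis of Stage 3, at most $\Gamma$ steps remain at that point. Each step changes $N-\beta u(\hat p)$ by at most $C$, because all counts are at least $c\ell$. This proves Equation 11.

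Let $\tau_1$ be the length of the attempt, and evaluate $N$, $\hat p$ and $M$ at that time. Equation 11 gives $\tau_1\le\beta T^*(\hat p)+\Gamma$ and $|N-\beta u(p)|\le\Gamma\sqrt\ell$. If $(\nabla_i)_i$ is the gradient of $T^*=|u|$ at $p$ within the face, then
$$\beta T^*(\hat p)\le\beta T^*(p)+\sum_i\langle\nabla_i,\beta(\hat p_i-p_i)\rangle+C\beta|\hat p-p|^2.$$
The quadratic term is at most $\Gamma$. So is the norm of the last term in the identity
$$\beta(\hat p_i-p_i)=\frac{M_i}{u_i(p)}+\Big(\beta-\frac{N_i}{u_i(p)}\Big)(\hat p_i-p_i).$$
Thus, on $\mathcal G$,
$$\tau_1\le\beta T^*(p)+\sum_i\frac{\langle\nabla_i,M_i\rangle}{u_i(p)}+\Gamma.$$

Since $\tau_1\le\lceil\ell^2\rceil$ is a bounded stopping time, the sum has mean zero and magnitude at most $C\ell^2$. Its expectation over $\mathcal G$ is therefore at most $C\ell^2\mathbf P(\mathcal G^c)\le C$. The same bound holds for the expectation of $\tau_1$ over $\mathcal G^c$. Equation 8 with $\ell=L+1$, together with the bound on later attempts, completes the proof. $\square$

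Regularity excludes very few models, despite the nonconvexity in Equation 2.

**Lemma 4.** *In every face whose models satisfy A1 and A2, almost every model is regular, with respect to Lebesgue measure on that face.*

### 3.3 Lower Bounds

Fix any $\delta$-correct algorithm. The probability $\mathbf P_q\{\tau\le t,\hat\pi=\pi\}$ is continuous in $q$. Admissible models in which $\pi$ is suboptimal are dense in $\mathrm{Alt}(\pi)$. Hence the algorithm outputs $\pi$ with probability at most $\delta$ in every $q\in\mathrm{Alt}(\pi)$.

Suppose that $p\in\mathcal B$ and $\mathbf E_p\tau<\infty$, and let $n=\mathbf E_pN$ be the expected counts at time $\tau$. By Wald's identity, the laws of the stopped history satisfy
$$\mathrm{KL}(\mathbf P_p\|\mathbf P_q)=\sum_in_i\,\mathrm{KL}_i(p,q).\tag{12}$$
For $q\in\mathrm{Alt}(\pi)$, this is at least $\mathrm{kl}(1-\delta,\delta)\ge L-1$. Equation 5 and $\mathbf E_pM=0$ give $|B_pn|\le2$. Lemma 1(c), with $x=n$, $N=0$ and $\beta=\Phi(n,p)$, now yields
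$$L-1\le\Phi(n,p)\le\mathbf E_p\tau/T^*(p)+C.\tag{13}$$
This recovers the known first-order bound. The next theorem shows that an algorithm can come close to it only on a small set.

**Theorem 3.** *Let $\mathcal B$ be a neighborhood in the interior of $\mathcal M$. For every $\delta$-correct algorithm and every $\kappa\ge0$,*
$$\mathrm{vol}\{p\in\mathcal B:\ \mathbf E_p\tau\le T^*(p)(L+\kappa)\}\le Ce^\kappa/\sqrt L.$$

*Proof.* Call this set $E$. We may assume that $L$ is large, $\kappa\le\log L$, and $\mathrm{vol}(E)>0$. Draw $p$ uniformly from $E$, and let $I$ be the mutual information between $p$ and the stopped history.

We first bound $I$ from below. For each pair $i$, the proof of Lemma 1(a) supplies a model $q\in\mathrm{Alt}(\pi)$ that differs from $p$ only at $i$, where its entries are at least $c$. The likelihood ratio of $p$ to $q$ is at most $C^{N_i}$. For a small enough constant $c_2$, it follows that
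$$\mathbf P_p\{N_i<c_2L\}\le\delta+e^{L/2}\delta\le2\sqrt\delta.$$
In particular, $cL\le n_i\le CL$ for $p\in E$.

Estimate $p$ from the first $\lceil c_2L\rceil$ outcomes of each pair, using a fixed guess if they are unavailable. The mean squared error is at most $C/L$. A Gaussian maximizes entropy for a given second moment, so
$$I\ge\log\mathrm{vol}(E)+\tfrac d2\log L-C.\tag{14}$$

Next we build a mixture of alternatives. For each pair $j$ not used by $\pi$, let $\Sigma_j$ be the set of interior models with $g_j=0$. By Equation 1, it is the graph of a smooth function, with bounded derivatives, that expresses $r_j$ in the other $d-1$ coordinates. It lies in $\mathrm{Alt}(\pi)$, because increasing $r_j$ makes $\pi$ suboptimal. Give each $\Sigma_j$ Lebesgue measure in those coordinates, and let $\nu$ be the normalized sum of these measures.

The mixture $\mathbf Q=\int\mathbf P_q\,d\nu(q)$ outputs $\pi$ with probability at most $\delta$. If $\bar{\mathbf P}$ is the average of $\mathbf P_p$ over $E$, then
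$$\frac1{\mathrm{vol}(E)}\int_E\mathrm{KL}(\mathbf P_p\|\mathbf Q)\,dp=I+\mathrm{KL}(\bar{\mathbf P}\|\mathbf Q)\ge I+L-1.\tag{15}$$

Fix $p\in E$, and let $q^*$ minimize $f(q)=\sum_in_i\mathrm{KL}_i(p,q)$ over $\mathrm{Alt}(\pi)$. Since $f(q^*)\le CL$ and $n_i\ge cL$, all entries of $q^*$ are at least $c$. Some pair $j$ not used by $\pi$ has $g_j(q^*)\ge0$. Equality must hold, since otherwise moving toward $p$ would decrease $f$ within $\mathrm{Alt}(\pi)$.

In the coordinates of $\Sigma_j$, the gradient of $f$ vanishes at $q^*$, and its Hessian is bounded by $CL$ on a ball of constant radius. Thus $f\le f(q^*)+C$ on a ball $G$ of radius $L^{-1/2}$, and $\nu(G)\ge cL^{-(d-1)/2}$. Restricting the mixture to $G$ and using convexity, Equations 12 and 13 give
$$\mathrm{KL}(\mathbf P_p\|\mathbf Q)\le\sup_Gf+\log\frac1{\nu(G)}\le L+\kappa+\tfrac{d-1}2\log L+C.$$
Comparison with Equations 14 and 15 yields $\log\mathrm{vol}(E)\le\kappa-\frac12\log L+C$. $\square$

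**Corollary 1.** *For every family of $\delta$-correct algorithms and almost every $p\in\mathcal M$,*
$$\limsup_{\delta\to0}\frac{\mathbf E_p\tau-T^*(p)L}{T^*(p)\log L}\ge\frac12.$$
*For quota replanning, this limit superior is at most $S+1$ almost everywhere.*

To obtain the first claim, fix a rational $\alpha\in(0,\frac12)$ and apply Theorem 3 along integer values of $L$ with $\kappa=\alpha\log L$. The volumes tend to zero, so the models that belong to all but finitely many of these sets form a null set. Countably many neighborhoods cover the admissible interior. The second claim follows from Theorem 2 and Lemma 4.

It remains to show that Theorem 1 is sharp. When two actions are almost equally good for reaching a state that needs many visits, the agent cannot tell in time which one to prefer.

**Theorem 4.** *For every $\gamma\in(0,1)$, there is a compact segment of admissible models within one face, with $S=A=2$, and a constant $c>0$ with the following property. For all sufficiently small $\delta$, every $\delta$-correct algorithm has*
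$$\mathbf E_p\tau\ge T^*(p)L+c\sqrt L$$
*at some $p$ in the segment.*

*Proof.* Put $h=1/(1-\gamma)$ and $K=128h^2$. Choose $0<\Delta\le1/(4h)$ so small that $\omega=\mathrm{kl}(\frac12+\Delta,\frac12)\le1/(330K)$. For $|\varepsilon|\le1/(8h)$, define $p^\varepsilon$ as follows, with initial state 1.

| Pair | Mean reward | Probability that the next state is 2 |
|---|---|---|
| $(1,a)$ | $3/4$ | $1/2+\varepsilon$ |
| $(1,b)$ | $1/4$ | $1/2-\varepsilon$ |
| $(2,a)$ | $1/2+\Delta$ | $0$ |
| $(2,b)$ | $1/2-\Delta$ | $0$ |

Values lie in $[0,h]$, so the unique optimal policy $\pi$ plays $a$ in both states.

*An upper bound on $T^*$.* Take $\varepsilon>0$. Consider the flow with $x_{2,a}=x_{2,b}=1/(2\omega)$ and $x_{1,b}=K$. The balance equation determines $x_{1,a}$ and gives $x_{1,a}\ge K$. We claim that this flow has evidence at least one. Any $q\in\mathrm{Alt}(\pi)$ gives action $b$ a nonnegative advantage in some state.

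If this happens in state 1, then one of the four probabilities in the first two rows must change by at least $1/(16h)$. By Pinsker's inequality, the corresponding divergence is at least $1/K$.

Suppose instead that it happens in state 2. Let $r_a',r_b'$ be the mean rewards of $q$ there, and let $\eta_a,\eta_b$ be its probabilities of staying there. Then $r_b'-r_a'\ge-h(\eta_a+\eta_b)$. We bound the reward divergences by their tangents at $\frac12$ and use $-\log(1-\eta)\ge\eta$ to get
$$\mathrm{KL}_{2,a}(p^\varepsilon,q)+\mathrm{KL}_{2,b}(p^\varepsilon,q)\ge2\omega+4\Delta(r_b'-r_a')+\eta_a+\eta_b\ge2\omega.$$
This proves the claim. Hence
$$T^*(p^\varepsilon)\le\frac1\omega+\frac{1/\omega+2\varepsilon K}{1/2+\varepsilon}.$$

*The cost of the slower action.* We may assume that expected stopping times are finite. Let $q^\circ\in\mathrm{Alt}(\pi)$ be $p^\varepsilon$ with both mean rewards in state 2 set to $\frac12$. By Equation 12, the expected number $n_2$ of steps in state 2 is at least $(L-1)/\omega$. Each such step follows a transition from state 1, so
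$$n_2\le(\tfrac12+\varepsilon)(n_{1,a}+n_{1,b})-2\varepsilon n_{1,b}.$$
Combining these bounds gives
$$\mathbf E_{p^\varepsilon}\tau\ge T^*(p^\varepsilon)(L-1)+\frac{2\varepsilon\,(n_{1,b}-KL)}{1/2+\varepsilon}.\tag{16}$$
The same argument applies to $p^{-\varepsilon}$, with $n_{1,a}$ in place of $n_{1,b}$.

*Indistinguishability.* Set $H=\lceil32KL\rceil$ and $\varepsilon=(128H)^{-1/2}$. Comparing $p^\varepsilon$ with $q^\circ$ over the first $H$ steps gives
$$\mathbf P_{p^\varepsilon}\{\tau\le H\}\le\delta+(H\omega+\log2)/L\le1/4$$
for small $\delta$. If $\tau>H$, at least half of the first $H$ steps are in state 1. Let $F_a$ and $F_b$ be the events that the respective action is played there at least $H/4$ times by time $\min(\tau,H)$. Then $\mathbf P_{p^\varepsilon}(F_a)+\mathbf P_{p^\varepsilon}(F_b)\ge3/4$.

Over $H$ steps, the divergence between $p^\varepsilon$ and $p^{-\varepsilon}$ is at most $16\varepsilon^2H=1/8$. Their total variation distance is thus at most $1/4$, and
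$$\mathbf P_{p^\varepsilon}(F_b)+\mathbf P_{p^{-\varepsilon}}(F_a)\ge1/2.$$
In one of the two models, the slower action has expected count at least $H/16\ge2KL$. Equation 16 then gives an excess over $T^*L$ of at least $2\varepsilon KL-T^*$, which is at least $c\sqrt L$ for small $\delta$. $\square$

## 4 Conclusions

The information-theoretic bound for best policy identification can be attained along a single trajectory. The optimal remainder has order $\log\log(1/\delta)$ on almost every instance, and order $\sqrt{\log(1/\delta)}$ in the worst case over a compact family within a face. One algorithm achieves both. At regular models, learning the allocation and navigating to realize it add only a bounded expected number of steps to the time demanded by the stopping threshold.

We have not determined the exact coefficient of $T^*\log L$, which lies between $\frac12$ and $S+1$ for almost every fully supported model. On sparse faces, the logarithmic upper bound holds almost everywhere, but we have not proved a matching lower bound. Our additive constants are not explicit. Finally, each attempt solves $O(\log\ell)$ planning problems whose evidence constraints involve a nonconvex minimization. Whether the same guarantees are possible in polynomial time remains open.

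## Appendix: Proofs of Lemmas 1–4

*Proof of Lemma 1.* (a) The compact sets $\mathcal B$ and $\mathrm{Alt}(\pi)$ are disjoint, so Pinsker's inequality gives the lower bound.

For the upper bound, fix $i=(s,a)$ and replace this pair by a deterministic self-loop. If $a\ne\pi(s)$, give it reward one. Repeating $a$ then earns $1/(1-\gamma)$, which exceeds $V^\pi(s)$ by A2. If $a=\pi(s)$, give it reward zero. Then $V^\pi(s)=0$, and any other action is better by A2.

In either case $\pi$ becomes suboptimal. This is an open condition and $\mathcal B$ is compact, so it persists for all $p\in\mathcal B$ when a small fixed amount of uniform noise is mixed into the new transition and reward distributions. The resulting alternative differs from $p$ only at $i$, where its entries are at least $c$. Hence $\Phi(x,p)\le Cx_i$.

(b) Put $m=\min_ix_i$ and $\eta=|x-x'|$. If $m>0$, then $x'\le(1+\eta/m)x$, so part (a) gives $\Phi(x',p)\le\Phi(x,p)+C\eta$. If $m=0$, the same bound follows from $\min_ix_i'\le\eta$.

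Next put $\eta=|p-p'|$. The nonzero entries of models in $\mathcal B$ are bounded below, so $p_i(y)\le(1+C\eta)p_i'(y)$. Write each divergence as cross-entropy minus entropy. The cross-entropy terms are nonnegative, and entropy is bounded and Lipschitz on $\mathcal B$. Thus, for every $q$,
$$\mathrm{KL}_i(p,q)\le(1+C\eta)\,\mathrm{KL}_i(p',q)+C\eta.$$
Summing, taking infima and using part (a) gives $\Phi(x,p)\le\Phi(x,p')+C\eta|x|$. Both arguments are symmetric, which proves (b).

(c) Let $U$ be the transition matrix of uniformly random play. It is irreducible by A1. Its stationary distribution $\mu$ and its fundamental matrix $(\mathrm{Id}-U+\mathbf 1\mu)^{-1}$ are continuous on $\mathcal B$. In particular, $f_{s,a}=\mu(s)/A$ is a flow with $f\ge c\mathbf 1$ and $|f|=1$.

The entries of $B_px$ sum to zero. The fundamental matrix therefore gives a row vector $v$ with $v(\mathrm{Id}-U)=B_px$ and $|v|\le C|B_px|$. Put $y_{s,a}=v(s)/A$, so that $B_py=B_px$. For $\eta\ge0$, the vector
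$$z=x-y+c^{-1}(|y|+\eta)f$$
is a flow with $z\ge x+\eta\mathbf 1$ and $|z|\le|x|+C(|B_px|+\eta)$. Superadditivity and part (a) give $\Phi(z,p)\ge\Phi(x,p)+c\eta$. Taking $\eta=|(N-x)_+|+c^{-1}(\beta-\Phi(x,p))_+$ proves (c).

Finally, take $N=0$ and $\beta=1$. Part (c) with $x=0$ bounds $u$ above, and part (a) bounds it below. Parts (b) and (c) with $x=u(p')$ give $T^*(p)\le T^*(p')+C|p-p'|$. $\square$

*Proof of Lemma 2.* Let $y=\lceil x\rceil$ and $y(s)=\sum_ay_{s,a}$. Call a maximal run of uniformly random actions a *detour*. During a detour, a state with unmet quota is reached within any $S$ steps with probability at least $c$, by A1. Detour lengths therefore have uniformly geometric conditional tails, and the call ends almost surely.

Let $a(s)$ be the number of quota steps that land in $s$. A state's quotas are met before any random action is played there, so the quota steps use the first $y_i$ new outcomes of each pair $i$. The vector $a(\cdot)-y(\cdot)$ is thus $-B_py$ plus a sum of $|y|$ independent, bounded, centered vectors. Its $L^m$-norm is at most $C_m(|B_px|+\sqrt{|x|+1})$.

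Order the states $s_1,\dots,s_S$ by the time at which their quotas are exhausted, with zero-quota states first. Let $K_j$ be the number of detours that start at $s_j$, and let $X=\{s_1,\dots,s_j\}$. Treat each detour as a single move.

The number of moves made from states of $X$ is at most one more than the number that land in $X$. A detour starts at an exhausted state and lands at one that is not yet exhausted. Any detour landing in $X$ must therefore start in $\{s_1,\dots,s_{j-1}\}$. It follows that
$$y(X)+K_1+\dots+K_j\le1+a(X)+K_1+\dots+K_{j-1}.$$
Hence the total number of detours is at most $S(1+|a(\cdot)-y(\cdot)|)$.

Let $D_1,D_2,\dots$ be the detour lengths, padded with zeros. Their conditional tails give
$$\mathbf P\{D_1+\dots+D_k>k\lambda\}\le(Ce^{-c\lambda})^k.$$
Thus $\bar D=\sup_k(D_1+\dots+D_k)/k$ has bounded moments of every order. Since
$$|w|\le SA+S\big(1+|a(\cdot)-y(\cdot)|\big)\bar D,$$
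the Cauchy–Schwarz inequality proves the first claim.

As $|B_px|\le2|x|$, the duration of the call has $L^m$-norm at most $C_m(|x|+1)$. The Burkholder–Davis–Gundy inequality, applied to $M$ at this stopping time, proves the second claim. $\square$

*Proof of Lemma 3.* Let $q$ be the true model and $\pi$ a suboptimal policy. Put $V=V_q^\pi$, and choose a pair $j$ with $g_j(q)>0$. For $j$ and for each of the $S$ pairs used by $\pi$, consider two streams of observations: the rewards, and the values $V(s')$ of the next states.

Take one stream, with outcomes $y$, values $v(y)$, true mean $m$, and empirical distribution $\hat\nu$ after $n$ observations. If $m$ equals $\min v$ or $\max v$, the values are almost surely constant, and we put $\nu'=\hat\nu$ and $Y=1$. Otherwise, let $\hat\lambda$ maximize
$$G(\lambda)=\sum_y\hat\nu(y)\log\big(1+\lambda(v(y)-m)\big)\quad\text{on}\quad\Lambda=\Big[\frac{-1}{\max v-m},\frac1{m-\min v}\Big].$$

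On the support of $\hat\nu$, set $\nu'(y)=\hat\nu(y)/(1+\hat\lambda(v(y)-m))$. These weights have total mass $1-\hat\lambda G'(\hat\lambda)$ and satisfy $\sum_y\nu'(y)(v(y)-m)=G'(\hat\lambda)$. If $\hat\lambda$ is interior, then $G'(\hat\lambda)=0$. At an endpoint, put the missing mass $\hat\lambda G'(\hat\lambda)\ge0$ on an outcome with $1+\hat\lambda(v(y)-m)=0$. In either case, $\nu'$ is a distribution under which $v$ has mean $m$, and $\mathrm{KL}(\hat\nu\|\nu')=G(\hat\lambda)$.

Let $Y$ be the average of $e^{nG(\lambda)}$ under the arcsine distribution on $\Lambda$. It is a nonnegative martingale with mean one. Cover and Ordentlich (1996) show that, for two assets and any sequence of $n$ nonnegative returns, the arcsine mixture earns at least $1/(2\sqrt{n+1})$ times the wealth of the best constant-rebalanced portfolio. Taking the endpoints of $\Lambda$ as the assets gives
$$n\,\mathrm{KL}(\hat\nu\|\nu')\le\log Y+\tfrac12\log(4(n+1)).$$

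Build a model $q'$ from the distributions $\nu'$ on these $S+1$ pairs, and from $\hat p$ elsewhere. All $2(S+1)$ means are preserved, so $V_{q'}^\pi=V$ and $g_j(q')=g_j(q)>0$. Thus $q'\in\mathrm{Alt}(\pi)$.

Let $Z$ be the product of the martingales $Y$. It is a martingale with mean one, because each step plays one pair, whose reward and next state are independent. At any test with $\pi_{\hat p}=\pi$,
$$\Phi(N,\hat p)\le\log Z+(S+1)\log(4(t+1)).$$
By Equation 6, outputting $\pi$ requires $Z\ge A^Se^\ell$. Ville's inequality and a union bound over the $A^S$ policies finish the proof. $\square$

*Proof of Lemma 4.* Condition A3 can fail only if some policy has zero advantage at a pair $j$ that it does not use. That advantage is affine in $r_j$ with slope one. The admissible models therefore form an open subset of the face with full measure.

The sets $\mathrm{Alt}(\pi)$ are semialgebraic. Equations 2 and 3 and the least-norm rule thus describe the graph of $u$ by a first-order formula in real polynomials and the logarithm. In other words, $u$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996).

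The smooth cell decomposition theorem (van den Dries, 1998, Chapter 7) states that the domain of a function definable in an o-minimal expansion of the real field splits into finitely many $C^2$ cells, on each of which the function is $C^2$. Cells of full dimension are open, and the others have measure zero. Every model in a cell of full dimension is regular. $\square$
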